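# A NECESSARY AND SUFFICIENT CONDITION FOR CONSISTENT SIEVE ESTIMATION IN CONVEX GAUSSIAN COVARIANCE MODELS WITH A COMMON RKHS

Claude

*Autonomous unpublished manuscript*

The covariance of a zero-mean Gaussian process is to be estimated from $n$ independent trajectories, in the tensor norm of its reproducing kernel Hilbert space (RKHS). Beder (1988) gave a strongly consistent sieve estimator when all laws in the model are equivalent and all covariances are diagonal in a known basis. Neither assumption is made here. The model is parametrized affinely and continuously by a closed convex set in a separable Fréchet space, and is restricted to covariances sharing one separable RKHS. It may contain uncountably many mutually singular laws. It is shown that a strongly consistent estimator exists if and only if equivalence of laws is a closed relation among the parameters whose covariances lie between half and twice a fixed covariance of the model. If the relation is closed, one trajectory determines the equivalence class, and a sieve estimator in that class is strongly consistent. If it is not, then every sequence of estimators has, at some parameter, almost surely infinite error for all $n$. Neither convexity nor the common RKHS can be omitted.

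## 1. Introduction

Gaussian models for a whole trajectory often contain both equivalent and singular pairs of laws. Suppose, for example, that we observe on $[0,1]$ a Brownian motion plus an independent fractional Brownian motion of index $h>1/2$. The law of the sum is equivalent to Wiener measure if $h>3/4$, and singular to it otherwise [Cheridito (2001)]. If the second term is an unknown mixture over many indices, there need be no dominating measure, and so no likelihood. It is then unclear whether the law can be estimated in any strong sense.

Beder (1988) applied Grenander's (1981) method of sieves to the class $C$ of covariances whose laws are equivalent to a known law, with covariance $R_0$ and RKHS $\mathscr H$. His assumption (C) is that the true covariance has the form $R_0+\sum a_kg_k\otimes g_k$ for a known orthonormal sequence $\{g_k\}$. His Corollary 5.1 states that fitting the first $m$ coefficients is strongly consistent in the norm of $\mathscr H^{2\odot}$, provided that $m\to\infty$ and $m=o(n^\sigma)$ for some $\sigma<1$. Antoniadis and Beder (1989) reached $m=o(n)$.

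Of the two restrictions, knowledge of the equivalence class is the more serious. If $\mathscr H$ is separable, a single class is separable in total variation, and minimum distance methods such as that of Yatracos (1985) are available. Covariances in different classes, by contrast, are at infinite distance, so a consistent estimator must find the class exactly. In particular models this can be done by quadratic variations [Baxter (1956), Anderes (2010) and Dozzi, Mishura and Shevchenko (2015); see also Stein (1999) on microergodicity]. Skorokhod (1974) studied the existence of consistent estimators of a Gaussian mean, and Mauldin, Preiss and von Weizsäcker (1983) studied exact recovery in abstract families of singular measures. Devale, Devulapalli and Hanneke (2025) showed that separability is sufficient, but not necessary, for estimating the mean of a binary sequence in supremum norm. We know of no earlier characterization of the convex Gaussian covariance models that can be estimated in Beder's norm.

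We give one for models with a common separable RKHS (Theorem 5.1). The criterion is that equivalence of laws be a closed relation, in the sense of condition (CL) below. When it fails, no estimator can even guarantee a finite error. When it holds, we construct a dominating measure from the first trajectory and maximize the resulting likelihood over a sieve. Strong consistency on all of $C$, without assumption (C), is the special case in which all pairs are equivalent. For the mixture above, with indices in a compact set $F\subset(1/2,1)$, estimation turns out to be possible exactly when $F$ does not accumulate at $3/4$ from the right.

**NOTATION AND DEFINITIONS.** The process $\{X_t,\ t\in T\}$ is the coordinate process on $\mathbb R^T$ with the product $\sigma$-algebra, where $T$ is any set. The zero-mean Gaussian law with covariance $R$ is $P_R$. Equivalence of measures is written $\sim$, Kullback–Leibler divergence is $\mathrm{KL}$, and the total variation distance is $\sup_G|P(G)-Q(G)|$. An *estimator* $\hat R_n$ is a symmetric function on $T\times T$ whose values are measurable functions of $n$ independent trajectories. We write $R\preceq R'$ if $R'-R$ is positive semidefinite.

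Infinite matrices carry the topology of entrywise convergence. We put $\langle B,D\rangle=\sum B_{kl}D_{kl}$, and $\|D\|\in[0,\infty]$ is the Hilbert–Schmidt norm. A symmetric matrix is *finite* if it has finitely many nonzero entries. For symmetric $D$,

$$\|D\|=\sup\{\langle B,D\rangle: B\text{ finite},\ \|B\|\le1\},\tag{1.1}$$

so the norm is lower semicontinuous. The leading $m\times m$ block of $D$, padded with zeros when necessary, is $D^{[m]}$. For a function on $T\times T$, $\|\cdot\|$ is the norm of the symmetric tensor square $\mathscr H^{2\odot}$, taken to be $\infty$ outside that space.

## 2. The model and the Gaussian dichotomy theorem

Given a covariance $R_0$ with RKHS $\mathscr H$, let

$$\mathscr B_j=\{R: j^{-1}R_0\preceq R\preceq jR_0\},\qquad \mathscr B=\bigcup_{j\ge2}\mathscr B_j.$$

Then $\mathscr B$ consists of the covariances whose RKHS equals $\mathscr H$ as a set [Aronszajn (1950)]. Our assumptions are the following.

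(A1) $Z$ is a closed convex subset of a separable Fréchet space $V$, and $0\in Z$.

(A2) The $R_\theta$, $\theta\in Z$, are symmetric functions on $T\times T$, and each map $\theta\mapsto R_\theta(s,t)$ is affine and continuous on $Z$.

(A3) $R_0$ is a covariance, and $\mathscr H$ is separable and infinite-dimensional.

(A4) The parameter space is $\Theta=\{\theta\in Z:R_\theta\in\mathscr B\}$.

We write $P_\theta$ for $P_{R_\theta}$. The sets $\Theta_j=\{\theta\in Z:R_\theta\in\mathscr B_j\}$ are closed and convex. A sequence of estimators is *strongly consistent* if $\|\hat R_n-R_\theta\|\to0$ a.s. for every $\theta\in\Theta$. We will use four standard facts.

(i) Choose linearly independent $X_{t_1},X_{t_2},\dots$ whose closed span in $L^2(P_0)$ contains every $X_t$. Orthonormalizing them gives finite combinations $U_k=\sum_sc_{ks}X_s$, and the functions $g_k(t)=E_0X_tU_k$ form an orthonormal basis of $\mathscr H$. To a symmetric function $R$ we attach the matrix $A_{kl}=\sum_{s,t}c_{ks}c_{lt}R(s,t)$. Then $\|R-R'\|\ge\|A-A'\|$. If $R\in\mathscr B_j$, we have

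$$E_R\Big(X_t-\sum_{k\le m}g_k(t)U_k\Big)^2\le j\sum_{k>m}g_k(t)^2,\tag{2.1}$$

so that $R=\sum A_{kl}\,g_k\otimes g_l$. We may thus identify $\mathscr B_j$ with the compact set $\{A:j^{-1}I\preceq A\preceq jI\}$, and $\|R-R'\|=\|A-A'\|$ on $\mathscr B$. The matrix $A_\theta$ of $R_\theta$ is affine and continuous in $\theta$, and $A_0=I$.

By (2.1), $X_t$ is the a.s. limit of a subsequence of the partial sums that does not depend on $R\in\mathscr B$. A statistic involves only countably many $X_t$. It therefore agrees a.s., throughout the model, with a Borel function of the observed copies of $U=(U_k)$.

(ii) By the Gaussian dichotomy theorem of Feldman and Hájek [see Neveu (1968)], two Gaussian laws are equivalent or singular. For $R\in\mathscr B$, we have $P_{R'}\sim P_R$ if and only if $R'\in\mathscr B$ and $\|R'-R\|<\infty$.

(iii) For $A,A'\in\mathscr B_j$,

$$\mathrm{KL}(P_A,P_{A'})\le\tfrac12j^4\|A-A'\|^2.\tag{2.2}$$

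Indeed, on finitely many coordinates the divergence is $\frac12\sum(\lambda-1-\log\lambda)\le\frac12\sum(\lambda-1)^2/\lambda$. The relative eigenvalues $\lambda$ satisfy $\lambda\ge j^{-2}$ and $\sum(\lambda-1)^2\le j^2\|A-A'\|^2$. Now pass to the limit.

(iv) For finite $H$, put $\xi_\theta(H)=\sum H_{kl}U_kU_l-\langle H,A_\theta\rangle$. If $\theta\in\Theta_j$, then

$$E_\theta\,\xi_\theta(H)^2=2\operatorname{tr}(HA_\theta HA_\theta)\le2j^2\|H\|^2.\tag{2.3}$$

Hence $\xi_\theta$ extends to a linear map from the symmetric Hilbert–Schmidt matrices into $L^2(P_\theta)$, with the same bound.

For $W\subset\Theta$, let

$$\Delta(W)=\sup\{\|A_\theta-A_{\theta'}\|:\theta,\theta'\in W,\ P_\theta\sim P_{\theta'}\}.$$

Singular pairs do not enter this supremum. Our criterion has two forms, closedness and local boundedness, which will prove to be equivalent.

**(CL)** The set $\{(\theta,\theta')\in\Theta_2\times\Theta_2:P_\theta\sim P_{\theta'}\}$ is closed.

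**(LB)** $\Delta(\Theta_2\cap N)<\infty$ for some neighborhood $N$ of $0$ in $V$.

**LEMMA 2.1.** *If* (LB) *holds, then $\Theta$ is an increasing union of closed convex sets $W_j\subset\Theta_j$ with $\Delta(W_j)<\infty$, and* (CL) *holds.*

PROOF. Take $N$ closed and convex, and let $W_j=\Theta_j\cap jN$ for $j\ge2$. If $\theta\in W_j$, then $\theta/j\in Z\cap N$ and $A_{\theta/j}=(1-1/j)I+A_\theta/j\in\mathscr B_2$. Thus $\Delta(W_j)\le j\Delta(\Theta_2\cap N)$.

A convergent sequence of equivalent pairs in $\Theta_2\times\Theta_2$ is bounded, and so lies in some $W_j\times W_j$. By lower semicontinuity the limiting pair is at distance at most $\Delta(W_j)$. By (ii) it is an equivalent pair. □

## 3. Models that cannot be estimated

When (LB) fails, the model contains an infinite version of the cube of Assouad (1983).

**LEMMA 3.1.** *Suppose that* (LB) *fails. There are a continuous map $\sigma\mapsto\theta(\sigma)$ from $\{0,1\}^{\mathbb N}$ into $\Theta_2$, symmetric matrices $D_k$ of norm $1$, and disjointly supported finite matrices $B_k$ of norm at most $1$, such that*

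$$A_{\theta(\sigma)}=A_{\theta(\mathbf 0)}+\sum_k\sigma_kD_k\quad\text{entrywise},\tag{3.1}$$

$$|\langle B_k,A_{\theta(\sigma)}-A_{\theta(\mathbf 0)}\rangle-\sigma_k|\le\tfrac14\quad\text{for all }k\text{ and }\sigma.\tag{3.2}$$

PROOF. There are $x_i,y_i\in\Theta_2$, both tending to $0$, with $2^i\le\|A_{y_i}-A_{x_i}\|<\infty$. Moving $y_i$ along the segment toward $x_i$, we may take this distance to be $2^i$. The matrices $G_i=2^{-i}(A_{y_i}-A_{x_i})$ have norm $1$, and their entries are at most $2^{1-i}$ in absolute value.

Let $\eta_k=2^{-k-4}$ and $i_0=m_0=0$. Choose in turn $i_k>i_{k-1}$ and $m_k>m_{k-1}$ so that $D_k=G_{i_k}$ satisfies

$$\|D_k^{[m_{k-1}]}\|\le\eta_k,\qquad\|D_k-D_k^{[m_k]}\|\le\eta_k.$$

Put $B_k=D_k^{[m_k]}-D_k^{[m_{k-1}]}$ and

$$\theta(\sigma)=\sum_k2^{-i_k}\big((1-\sigma_k)x_{i_k}+\sigma_ky_{i_k}\big).$$

The series converges uniformly in $\sigma$, because the $x_i$ and $y_i$ are bounded. Its partial sums are convex combinations of $0$ and other points of $\Theta_2$. Thus $\theta(\cdot)$ is continuous, takes values in $\Theta_2$, and satisfies (3.1).

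Finally, $1-2\eta_k^2\le\langle B_k,D_k\rangle\le1$, while for $l\ne k$ we have $|\langle B_k,D_l\rangle|=|\langle B_k,D_l-B_l\rangle|\le2\eta_l$. Since $2\sum\eta_l=1/8$, (3.2) follows. □

**THEOREM 3.1.** *Assume* (A1)–(A4), *and suppose that* (LB) *fails. Then* (CL) *fails. Moreover, for every sequence of estimators, and for almost every $\sigma$ under fair coin tossing,*

$$\|\hat R_n-R_{\theta(\sigma)}\|=\infty\quad\text{for all }n,\text{ a.s. under }\theta(\sigma).$$

PROOF. The $B_k$ have disjoint supports, so

$$\|D\|<\infty\quad\text{implies}\quad\langle B_k,D\rangle\to0.\tag{3.3}$$

By (3.1), $P_{\theta(\sigma)}\sim P_{\theta(\mathbf 0)}$ whenever $\sigma$ has finitely many ones. Such sequences approach $\mathbf 1=(1,1,\dots)$, but (3.2) and (3.3) give $\|A_{\theta(\mathbf 1)}-A_{\theta(\mathbf 0)}\|=\infty$. So (CL) fails.

Now fix $n$, and let $\mu$ be the joint law of $\sigma$ and the sample. Let $\hat\sigma_k$ be the indicator that $\langle B_k,\hat A_n-A_{\theta(\mathbf 0)}\rangle>1/2$, where $\hat A_n$ is the matrix of $\hat R_n$. By (3.2) and (3.3), the error can be finite only on the union of the events

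$$G_r=\{\hat\sigma_k=\sigma_k\text{ for all }k\ge r\}.$$

Let $\tau_k$ flip $\sigma_k$ and leave the sample unchanged, and put $\mu_k=\mu\circ\tau_k$. The sets $\tau_kG_r$, $k\ge r$, are disjoint, since on $\tau_kG_r$ the only wrong guess from $r$ onward is the $k$th. Hence $\mu_k(G_r)\to0$ as $k\to\infty$. On the other hand, (2.2) gives $\mathrm{KL}(\mu,\mu_k)\le8n$. The data-processing inequality then yields

$$\mu(G_r)\log\frac1{\mu_k(G_r)}\le8n+\log2.$$

Thus $\mu(G_r)=0$ for all $r$ and $n$, and Fubini's theorem completes the proof. □

## 4. The sieve estimator

We now assume (LB). Our first task is to find the equivalence class from one trajectory. In view of (1.1), we try to estimate all the functionals $\langle B,A_\theta\rangle$ with uniformly bounded error. The point is that a bounded bias can be traded for an arbitrarily small variance.

Fix one of the sets $W=W_j$ of Lemma 2.1, a finite $B$ with $\|B\|\le1$, and $\varepsilon>0$. Call $F\subset W$ *good* if there are a real Borel function $Y$ and a symmetric matrix $H$ with $\|H\|\le\varepsilon$ such that

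$$|Y(U)-\langle B,A_\theta\rangle-\xi_\theta(H)|\le\Delta(W)+1\quad\text{a.s. }P_\theta,\text{ for every }\theta\in F.\tag{4.1}$$

Subsets of good sets are good. The first lemma uses the duality between bias and variance familiar from optimal recovery [Donoho (1994)].

**LEMMA 4.1.** *Every nonempty compact subset of $W$ has a good, relatively open neighborhood.*

PROOF. The closed convex hull $K$ of the set is compact, since $V$ is a Fréchet space, and it lies in $W$. So $\mathscr D=\{A_\theta-A_{\theta'}:\theta,\theta'\in K\}$ is compact, convex and symmetric. Each $D\in\mathscr D$ has either $\|D\|=\infty$ or $\|D\|\le\Delta(W)$.

Let $H$ range over the convex set of finite matrices of norm at most $\varepsilon$. The function $\langle B-H,D\rangle$ is affine in each variable and continuous in the compact variable $D$. The minimax theorem [Fan (1953)] and (1.1) therefore give

$$\inf_H\max_{D\in\mathscr D}\langle B-H,D\rangle=\max_{D\in\mathscr D}\big(\langle B,D\rangle-\varepsilon\|D\|\big)\le\Delta(W).$$

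Choose $H$ for which the inner maximum on the left is less than $\Delta(W)+1$. Fix $\theta_1\in K$, and let

$$Y(U)=\sum H_{kl}U_kU_l+\langle B-H,A_{\theta_1}\rangle.$$

The left side of (4.1) equals $|\langle B-H,A_{\theta_1}-A_\theta\rangle|$. This is continuous in $\theta$, and is less than $\Delta(W)+1$ on $K$. □

**LEMMA 4.2.** *The union of an increasing sequence of good sets is good.*

PROOF. Let $(Y_i,H_i)$ serve for $F_i$. Passing to a subsequence, we may assume that $H_i$ converges weakly in the Hilbert–Schmidt space to some $H$, with $\|H\|\le\varepsilon$. By Mazur's lemma, a finite convex combination $H_i'$ of $H_i,H_{i+1},\dots$ satisfies $\|H_i'-H\|\le2^{-i}$. If $Y_i'$ is the same combination of $Y_i,Y_{i+1},\dots$, then $(Y_i',H_i')$ serves for $F_i$.

By (2.3), $\sum_iE_\theta(\xi_\theta(H_i')-\xi_\theta(H))^2<\infty$. So $\xi_\theta(H_i')\to\xi_\theta(H)$ a.s. for every $\theta\in W$. Let $Y=\liminf Y_i'$ where this is finite, and $Y=0$ elsewhere. Then $(Y,H)$ serves for $\bigcup F_i$. □

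These two properties allow us to use the capacitability argument of Choquet (1954).

**LEMMA 4.3.** *The set $W$ is good.*

PROOF. Suppose not. Give $W$ a complete compatible metric and a dense sequence $\{x_i\}$, and put $F_0=W$. By Lemma 4.2 we can choose integers $r_k$ successively so that none of the closed sets

$$F_k=F_{k-1}\cap\bigcup_{i\le r_k}\{x:\operatorname{dist}(x,x_i)\le1/k\}$$

is good. In particular, none is empty.

Any sequence with $y_k\in F_k$ is totally bounded, and so has a subsequence converging to a point of $K=\bigcap F_k$. It follows that $K$ is nonempty and compact, and that every open set containing $K$ contains some $F_k$. By Lemma 4.1 some $F_k$ is good, a contradiction. □

We also need the Arsenin–Kunugui theorem [Kechris (1995), Theorem 18.18]. It states that if a Borel subset of a product of two Polish spaces has $\sigma$-compact sections, then its projection is Borel and it contains the graph of a Borel function defined on that projection.

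**THEOREM 4.1.** *Under* (A1)–(A4) *and* (LB), *there is a Borel map $\tilde A:\mathbb R^{\mathbb N}\to\mathscr B$ such that $\|\tilde A(U)-A_\theta\|<\infty$ a.s. $P_\theta$, for every $\theta\in\Theta$.*

PROOF. Enumerate the finite matrices with rational entries and norm at most $1$ as $B_1,B_2,\dots$. These suffice in (1.1). Let $(Y_{ij},H_{ij})$ be given by Lemma 4.3 for $W_j$, $B_i$ and $\varepsilon=2^{-i}$. Define the Borel set

$$\Gamma=\Big\{(u,A):A\in\mathscr B,\ \sup_i|Y_{ij}(u)-\langle B_i,A\rangle|<\infty\text{ for all large }j\Big\}.$$

If $\theta\in W_j$, then $\sum_i\xi_\theta(H_{ij})^2<\infty$ a.s. by (2.3). Each $\theta\in\Theta$ lies in $W_j$ for all large $j$, so (4.1) shows that $(U,A_\theta)\in\Gamma$ a.s. $P_\theta$.

By (1.1), a section $\Gamma_u$ containing a point $A$ is exactly

$$\{A'\in\mathscr B:\|A'-A\|<\infty\}=\bigcup_r\{A'\in\mathscr B_r:\|A'-A\|\le r\},$$

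which is $\sigma$-compact. Let $\tilde A$ be a Borel selection from $\Gamma$, and set $\tilde A=I$ where the section is empty. Then $\tilde A(U)$ and $A_\theta$ a.s. lie in the same section, and so are at finite distance. □

From now on $\tilde A$ denotes the value of this map at the first trajectory. Write $\tilde A=LL^\top$, where $L$ is lower triangular with positive diagonal, and let $L_m$ be the leading block of $L$. The matrix $L^\top$ maps the finitely supported vectors onto themselves, and $|L^\top x|^2=x^\top\tilde Ax$. So if $\tilde A\in\mathscr B_r$, both $L$ and $L^{-1}$ have operator norm at most $\sqrt r$. Define

$$\mathscr S_m=\{L(\Sigma\oplus I)L^\top:\Sigma\text{ is }m\times m\text{ and positive definite}\}.$$

These sets increase. Their union is dense in the equivalence class of $\tilde A$, since a member $L(I+M)L^\top$ of that class is the limit of $L(I+M^{[m]})L^\top$.

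For $A\in\mathscr S_m$, the density $dP_A/dP_{\tilde A}$ is the ratio of the $N(0,L_m\Sigma L_m^\top)$ and $N(0,L_mL_m^\top)$ densities at $(U_1,\dots,U_m)$. Let $S=S_{mn}$ be the sample second moment matrix of these $m$ variables. If $n\ge m$, the likelihood, with $\tilde A$ held fixed, is a.s. maximized over $\mathscr S_m$ at

$$\hat A_{mn}=L\big(L_m^{-1}SL_m^{-\top}\oplus I\big)L^\top.\tag{4.2}$$

The corresponding covariance $\hat R_{mn}$ is our *sieve estimator*.

## 5. Consistency in $\mathscr H^{2\odot}$

The following bound holds for each sample, so it does not matter that $\tilde A$ and $S$ are dependent.

**LEMMA 5.1.** *Let $\tilde A\in\mathscr B_r$ and $A\in\mathscr B$ be at finite distance, and put $M=L^{-1}(A-\tilde A)L^{-\top}$. Then $\|M\|<\infty$ and*

$$\|S-A^{[m]}\|\le\|\hat A_{mn}-A\|\le r^2\|S-A^{[m]}\|+r\|M-M^{[m]}\|.\tag{5.1}$$

PROOF. We have $\|M\|\le r\|A-\tilde A\|$. The leading block of $\hat A_{mn}$ is $S$, which gives the first inequality. By triangularity,

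$$L^{-1}(\hat A_{mn}-A)L^{-\top}=\big(L_m^{-1}(S-A^{[m]})L_m^{-\top}\oplus0\big)-(M-M^{[m]}),$$

which gives the second. □

**LEMMA 5.2.** *Let $A\in\mathscr B$ be the true covariance, and let $m=m_n\le n$. If $m^2/n\to0$, then $\|S-A^{[m]}\|\to0$ a.s. Otherwise $\|S-A^{[m]}\|$ does not tend to $0$ even in probability.*

PROOF. If $A\in\mathscr B_j$, then $\|S-A^{[m]}\|^2$ is within a factor $j^2$ of $Q=\|n^{-1}G^\top G-I_m\|^2$, where $G$ is an $n\times m$ matrix of independent standard normal variables. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt m+t$ of $\sqrt n$ [Davidson and Szarek (2001), Theorem II.13]. Take $t=2\sqrt{\log n}$. If $m^2/n\to0$, the Borel–Cantelli lemma shows that a.s., for all large $n$,

$$Q\le9m\big(\sqrt m+2\sqrt{\log n}\big)^2/n,$$

and the right side tends to $0$.

For the converse, $EQ=m(m+1)/n$. Also $Q$ is a sum of squares of quadratic polynomials $f$ in normal variables, and these satisfy $Ef^4\le81(Ef^2)^2$ [Janson (1997), Theorem 5.10]. Minkowski's inequality gives $EQ^2\le81(EQ)^2$. By the Paley–Zygmund inequality, $Q\ge m^2/(2n)$ with probability at least $1/324$. □

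We can now state the main result.

**THEOREM 5.1.** *Under* (A1)–(A4), *the following are equivalent.*

(a) *Condition* (CL) *holds.*

(b) *Condition* (LB) *holds.*

(c) *Some covariance-valued estimator $\tilde R$, based on one trajectory, satisfies $P_{\tilde R}\sim P_\theta$ a.s. for every $\theta\in\Theta$.*

(d) *There is a strongly consistent sequence of estimators.*

*If these hold, and $m=m_n\to\infty$ with $m\le n$, then the sieve estimator* (4.2) *is strongly consistent if and only if $m^2/n\to0$. In that case also $P_{\hat R_{mn}}\to P_\theta$ a.s. in total variation.*

*If they fail, then for every sequence of estimators there is a $\theta\in\Theta_2$ under which, a.s., $\|\hat R_n-R_\theta\|=\infty$ for all $n$.*

PROOF. If (b) fails, Theorem 3.1 gives the last assertion, and shows that (a), (c) and (d) fail.

If (b) holds, then (a) follows from Lemma 2.1 and (c) from Theorem 4.1. In (5.1) the random quantities $r$ and $M$ do not depend on $n$, so the last term tends to $0$ a.s. as $m\to\infty$. Lemma 5.2 now gives the assertion about $m$, and hence (d). Finally, if $A_\theta\in\mathscr B_j$ and $\|\hat A_{mn}-A_\theta\|\to0$, then eventually $\hat A_{mn}\in\mathscr B_{2j}$. Convergence in total variation follows from (2.2) and Pinsker's inequality. □

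Take $Z=V=\mathscr H^{2\odot}$ and $R_\theta=R_0+\theta$. The model is then Beder's full class $C$, and we may use $\tilde A=I$.

**COROLLARY 5.1.** *Under* (A3), *if $m\to\infty$ and $m^2/n\to0$, then*

$$\hat R_{mn}=R_0+\sum_{k,l\le m}(S_{kl}-\delta_{kl})\,g_k\otimes g_l$$

*is strongly consistent at every covariance in $C$.*

**REMARK 5.1.** The condition on $m$ says that the number $m(m+1)/2$ of fitted parameters is $o(n)$. If every $A_\theta$ is diagonal, we may replace $\tilde A$ by its diagonal and fit only the diagonal of $\Sigma$. The squared error is then

$$\sum_{k\le m}(S_{kk}-A_{kk})^2+\sum_{k>m}(\tilde A_{kk}-A_{kk})^2.$$

For $A\in\mathscr B_j$, the first sum is at most $j^2$ times Beder's stochastic term for the standardized variables $U_k/\sqrt{A_{kk}}$. So the condition $m=o(n)$ of Antoniadis and Beder [see Beder (1988), Remark 5.1] remains sufficient under (CL), although the equivalence class is unknown.

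**REMARK 5.2.** Corollary 5.1 has no analogue for nonseparable $\mathscr H$. Suppose that $\hat R_n\to R_0$ on an event of probability $1$ under $R_0$. This event involves only countably many $t$, and some unit vector $g\in\mathscr H$ vanishes at all of them. The event then has probability $1$ under $R_0+g\otimes g\in C$ as well, so $\hat R_n$ is inconsistent there.

## 6. Interpreting the criterion

To check (CL), one needs only to know which pairs of laws are equivalent. For linear models the condition takes a simple form.

**COROLLARY 6.1.** *In addition to* (A1)–(A4), *let $Z=V$ be a Banach space, and let the linear map $\theta\mapsto A_\theta-I$ be bounded into the operator norm. A strongly consistent estimator exists if and only if $V_0=\{\theta:\|A_\theta-I\|<\infty\}$ is a closed subspace of $V$.*

PROOF. The set $\Theta_2$ contains a ball about $0$, and on $\Theta_2$ we have $P_\theta\sim P_{\theta'}$ exactly when $\theta-\theta'\in V_0$. So (CL) holds if $V_0$ is closed. For the converse, scale a convergent sequence in $V_0$ into the ball and pair it with $0$. □

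For instance, if Beder's coefficients $\{a_k\}$ range over $l^p$, $1\le p<\infty$, subject to $\inf a_k>-1$, then strong consistency is attainable exactly when $p\le2$.

In the next two examples $T=[0,1]$ and $R_0(s,t)=s\wedge t$. We regard $A$ as the operator on $L^2[0,1]$ for which $R(s,t)=(1_{[0,s]},A1_{[0,t]})$.

**EXAMPLE 6.1.** For $v\in L^1[0,1]$ and symmetric $k\in L^2([0,1]^2)$, let

$$R_{(v,k)}(s,t)=\int_0^{s\wedge t}(1+v(x))\,dx+\int_0^s\!\!\int_0^tk(x,y)\,dy\,dx.$$

A nonzero multiplication operator on $L^2[0,1]$ is not compact. So two parameters in $\Theta$ give equivalent laws exactly when $v=v'$, and (CL) holds.

**EXAMPLE 6.2.** Let $F\subset(1/2,1)$ be compact, and let $Z$ be the set of finite positive measures on $F$. Identifying a measure with its moments of orders $0,1,2,\dots$ makes $Z$ a closed convex subset of $\mathbb R^{\mathbb N}$, with the topology of weak convergence. Let

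$$R_\mu(s,t)=s\wedge t+\tfrac12\int_F\big(s^{2h}+t^{2h}-|s-t|^{2h}\big)\,d\mu(h).\tag{6.1}$$

Then $A_\mu-I$ is the positive operator with kernel $\int h(2h-1)|x-y|^{2h-2}d\mu(h)$. Its operator norm is at most $2\mu(F)$, so $\Theta=Z$. Equivalence for finite mixtures was studied by Cheridito (2001) and van Zanten (2007). Here $\mu$ is arbitrary.

**THEOREM 6.1.** *The model* (6.1) *admits a strongly consistent estimator if and only if $3/4$ is not a limit point of $F\cap(3/4,1)$. In that case, the restriction of $\mu$ to $F_0=F\cap(1/2,3/4]$ is a.s. equal to a Borel function of one trajectory.*

PROOF. Let $\rho$ be the image of $h(2h-1)\,d(\mu-\mu')$ under $h\mapsto3/2-2h$. The kernel of $A_\mu-A_{\mu'}$ is a function of $|x-y|$ that is continuous on $(0,1]$. Substituting $|x-y|=e^{-u}$, we find that

$$P_\mu\sim P_{\mu'}\quad\text{if and only if}\quad\varphi(u)=\int e^{su}\,d\rho(s)\ \text{ belongs to }L^2(0,\infty).$$

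In particular, the parameter $\frac12\delta_h\in\Theta_2$ is equivalent to $0$ exactly when $h>3/4$. So (CL) fails if points of $F$ decrease to $3/4$.

Otherwise, the part of $\rho$ on $(-\infty,0)$ is supported away from $0$ and contributes a square integrable function. We may discard it, and suppose that $\rho$ is carried by $[0,1/2]$. If $\varphi\in L^2$, its Laplace transform is holomorphic for $\operatorname{Re}z>0$ and equals $\int(z-s)^{-1}d\rho(s)$ for $\operatorname{Re}z>1/2$. This Cauchy transform therefore continues holomorphically across the positive axis. By Stieltjes inversion, $\rho$ vanishes on $(0,1/2]$. Then $\varphi$ is constant, and so $\rho=0$.

Thus $P_\mu\sim P_{\mu'}$ exactly when $\mu$ and $\mu'$ agree on $F_0$. Since $F_0$ is open and closed in $F$, (CL) holds. Finally, consider the pairs $(A,\nu)$ with $\nu\in Z$ carried by $F_0$ and $\|A-A_\nu\|<\infty$. They form a Borel set with at most one $\nu$ for each $A$, which is therefore the graph of a Borel function. Apply this function to $\tilde A$. □

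## 7. Conclusion

Under (A1)–(A4), either one trajectory determines the equivalence class throughout the model, or no finite number of trajectories does. In the first case, replication and a sieve recover the whole law in total variation. The alternative resembles in form the Glimm–Effros dichotomy of Harrington, Kechris and Louveau (1990), although that theorem is not used here.

The sieve step is explicit, but the construction of $\tilde A$ is in general an existence proof. We have also claimed no rate that is uniform over $\Theta$. The Appendix shows that closedness of the equivalence relation is no longer sufficient if either convexity or the common RKHS is given up, so a theory for such models will need a different criterion.

## APPENDIX

We construct two compact families of pairwise singular Gaussian laws on $T=\mathbb N$ that cannot be estimated. In each, equivalence is equality of parameters, and so is a closed relation. The first family has a common RKHS, and the second is convex.

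Both come from one scheme. Suppose that for each $j$ we have a finite set $\Lambda_j$, divided into nonempty parts $\Lambda_j^+$ and $\Lambda_j^-$, and positive definite matrices $\Sigma_w$, $w\in\Lambda_j$, of a common size. Write $s(w)=\pm1$ for $w\in\Lambda_j^\pm$. We require the following.

**(M)** The uniform mixtures of $N(0,\Sigma_w)^{\otimes j}$ over $\Lambda_j^+$ and over $\Lambda_j^-$ are within $2^{-j}$ in total variation.

Consider sequences $z=((b_j,w_j))_{j\ge1}$ with $b_j\in\{0,1\}$ and $w_j\in\Lambda_j$. Choose $\pm1$-valued functions $f_j(z)$, with $f_j$ depending only on the first $j-1$ pairs, so that every $\pm1$-valued function of finitely many pairs occurs infinitely often. Let $\mathscr Z$ be the compact set on which $s(w_j)=f_j(z)$ for all $j$. Let $P_z$ have covariance $A_z=\bigoplus_j\Sigma_{w_j}$.

**LEMMA A.1.** *If* (M) *holds and the $P_z$ are pairwise singular, then no estimators satisfy $P_{\hat R_n}\sim P_z$ with probability tending to $1$ for every $z\in\mathscr Z$.*

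PROOF. The relation $P_R\sim P_z$ is Borel, since it says that the finite-dimensional Hellinger affinities have a positive limit. It holds for at most one $z$, given $R$. Such estimators would therefore yield Borel estimators $\hat z_n$ that equal $z$ with probability tending to $1$.

Draw $z$ sequentially, taking $b_j$ to be a fair coin and $w_j$ uniform subject to $s(w_j)=f_j$. Fix $j\ge n$. The bit $b_j$ is independent of the data in blocks $1,\dots,j$. For $i>j$, given $b_j$ and the data in all earlier blocks, the law of the data in block $i$ is within $2^{-i}$ of a fixed law, by (M). So the joint law of $b_j$ and all the data is within $2^{-j}$ of one under which they are independent. Hence $\Pr(\hat z_n=z)\le\frac12+2^{-j}$ for all $j\ge n$. This contradicts dominated convergence. □

In particular, no estimator is consistent in the tensor norm of the true RKHS, since an error less than $1$ in that norm implies equivalence.

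**EXAMPLE A.1 (a common RKHS, without convexity).** Let $\Lambda_j=\{-1,1\}^p$, $s(w)=\prod w_k$ and $\Sigma_w=\operatorname{diag}((3+w_k)/2)$. Let $q_+$ and $q_-$ be the densities of $N(0,2)^{\otimes j}$ and $N(0,1)^{\otimes j}$, and let $\gamma<1$ be their total variation distance. The two mixture densities differ by $2((q_+-q_-)/2)^{\otimes p}$, so their distance is $\gamma^p$. Thus (M) holds for large $p=p_j$.

Distinct points of $\mathscr Z$ have $w_j\ne w_j'$ infinitely often, so their laws are singular and Lemma A.1 applies. Here $I\preceq A_z\preceq2I$.

For a convex example, singularity must survive the averaging of covariances. For probability vectors $\pi,\pi'$ on $\Lambda_j$, put $\Sigma_\pi=\sum\pi(w)\Sigma_w$, $\bar\Sigma=\Sigma_\pi+\Sigma_{\pi'}$ and

$$\delta(\pi,\pi')=\|\bar\Sigma^{-1/2}(\Sigma_\pi-\Sigma_{\pi'})\bar\Sigma^{-1/2}\|.$$

**LEMMA A.2.** *For each $j$, the set $\Lambda_j$ and the matrices $\Sigma_w$ can be chosen so that* (M) *holds and, for all $\pi$ and $\pi'$,*

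$$\Big|\sum_w(\pi(w)-\pi'(w))s(w)\Big|\le7\delta(\pi,\pi')+2^{-j}.\tag{A.1}$$

PROOF. Let $0<\eta<1/2$ and $\lambda=\sqrt p/\eta$. For a unit vector $v\in\mathbb R^p$ and $s=\pm1$, put

$$\Sigma(v,s)=\big(I+\lambda(1+\eta s)vv^\top\big)\oplus\big(I+\lambda(1-\eta s)vv^\top\big),\qquad Q_{v,s}=N(0,\Sigma(v,s))^{\otimes j}.$$

In a suitable basis, $Q_{v,1}$ and $Q_{v,-1}$ differ only in $2j$ variances, each by a factor of at most $(1+\eta)/(1-\eta)$. Fix $\eta$ so small that these laws are within $2^{-j-1}$ for all $p$ and $v$. Below, $o(1)$ refers to $p\to\infty$.

Let each of $\Lambda_j^\pm$ have $N=\lceil\exp(p^{2/3})\rceil$ elements. Draw independent uniform unit vectors $v_w$, and put $\Sigma_w=\Sigma(v_w,s(w))$. For $w\ne w'$ we have $\Pr((v_w^\top v_{w'})^2>\kappa)\le2e^{-p\kappa/2}$. So with probability $1-o(1)$,

$$(v_w^\top v_{w'})^2\le\kappa=p^{-1/4}\quad\text{for all }w\ne w'.\tag{A.2}$$

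For (M) we use a soft covering argument in the manner of Wyner (1975). Let $\ell_{v,s}$ be the density of $Q_{v,s}$ relative to the standard normal law. Then $\log\ell_{v,s}\le\frac12\sum(x^\top v)^2$, the sum running over the $2j$ observed vectors $x\in\mathbb R^p$. Under $Q_{v,s}$ this bound has mean $j(1+\lambda)=O(\sqrt p)$. With $\tau=\exp(p^{3/5})$, Markov's inequality gives $Q_{v,s}(\ell_{v,s}>\tau)=o(1)$.

Truncate the densities at $\tau$, and bound the variance of the average of the truncated densities. This shows that the expected $L^1$ distance between the mixture over $\Lambda_j^s$ and the spherical average of $Q_{v,s}$ is at most

$$\sqrt{\tau/N}+2Q_{v,s}(\ell_{v,s}>\tau)=o(1).$$

The two spherical averages are within $2^{-j-1}$ of each other. So for every large $p$ we can fix vectors for which both (M) and (A.2) hold.

It remains to prove (A.1). Put $\nu=\pi-\pi'$, $\bar\pi=\pi+\pi'$ and $\delta=\delta(\pi,\pi')$. For symmetric $B$ we have $|\langle B,\Sigma_\pi-\Sigma_{\pi'}\rangle|\le\delta\|\bar\Sigma^{1/2}B\bar\Sigma^{1/2}\|$. Each diagonal block of $\bar\Sigma$ is at most $2I+2\lambda\sum\bar\pi(w)v_wv_w^\top$. Taking $B=\Pi\oplus(\pm\Pi)$, where $\Pi$ is an orthogonal projection, we find that both

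$$\Big|\sum\nu(w)|\Pi v_w|^2\Big|\qquad\text{and}\qquad\eta\Big|\sum\nu(w)s(w)|\Pi v_w|^2\Big|$$

are at most

$$\sqrt2\,\delta\Big(\lambda^{-1}\sqrt{\operatorname{rank}\Pi}+\Big\|\sum\bar\pi(w)\Pi v_wv_w^\top\Pi\Big\|\Big).\tag{A.3}$$

Let $J=\{w:\bar\pi(w)>\eta^2\}$, so that $|J|\le2/\eta^2$. For $w\in J$, the choice $\Pi=v_wv_w^\top$ and (A.2) give $|\nu(w)|\le2\kappa+\sqrt2\,\delta(\lambda^{-1}+\bar\pi(w)+2\kappa)$. Therefore

$$\sum_{w\in J}|\nu(w)|\le(2\sqrt2+o(1))\delta+o(1).$$

Next let $\Pi$ project onto the orthogonal complement of $\{v_w:w\in J\}$. Since $|J|$ is bounded, (A.2) gives $|\Pi v_w|^2=1-o(1)$ uniformly for $w\notin J$. The two terms in parentheses in (A.3) are at most $\eta$ and $(2\eta^2+4\kappa)^{1/2}$, respectively. Therefore

$$\Big|\sum_{w\notin J}\nu(w)s(w)\Big|\le(\sqrt2+2+o(1))\delta+o(1).$$

All the $o(1)$ terms are uniform in $\pi$ and $\pi'$. Since $3\sqrt2+2<7$, (A.1) holds for large $p$. □

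**EXAMPLE A.2 (convexity, without a common RKHS).** Use the blocks of Lemma A.2, and let $A_\mu=\int A_z\,d\mu(z)$. This is an affine and continuous parametrization by the compact convex set of probability measures on $\mathscr Z$, which embeds affinely in $\mathbb R^{\mathbb N}$.

If $\mu\ne\mu'$, then $\int f\,d(\mu-\mu')\ne0$ for some $\pm1$-valued function $f$ of finitely many pairs, and $s(w_j)=f(z)$ on $\mathscr Z$ for infinitely many $j$. Let $\pi_j$ and $\pi_j'$ be the laws of $w_j$ under $\mu$ and $\mu'$. By (A.1), $\delta(\pi_j,\pi_j')$ does not tend to $0$. But equivalence of the two Gaussian laws would imply

$$\sum_j\delta(\pi_j,\pi_j')^2\le\sum_j\big\|\Sigma_{\pi_j}^{-1/2}(\Sigma_{\pi_j}-\Sigma_{\pi_j'})\Sigma_{\pi_j}^{-1/2}\big\|^2<\infty.$$

So the laws in this convex family are pairwise singular. Lemma A.1, applied to the point masses, shows that the family cannot be estimated.
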